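# Hidden Markov Model Multiarm Bandits: A One-Identity Proof of the Finite-Dimensional Representation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Krishnamurthy and Evans proved that their finite-horizon index for a hidden Markov model (HMM) bandit, with finitely many states and observation symbols, is a minimum of finitely many quadratic forms. Their proof uses two separate inductions. We obtain all three statements of the theorem by evaluating one identity at two arguments. No assumption is added, and the only change is that the printed word "convex" must read "concave." The recursion defining that index need not converge to the Gittins index. We therefore also construct, for the same finite discounted model, finite minima of quadratic forms that approximate the true Gittins index uniformly.**

***Index Terms*—Dynamic programming, Gittins index, hidden Markov models, partially observed Markov decision processes, scheduling.**

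## I. Introduction and Problem Formulation

Suppose that one radar beam is shared among several targets, each described by a finite Markov chain. A look at a target incurs a cost and returns a noisy measurement, while the estimates of the other targets stay fixed. The discounted cost is minimized by always looking at a target of least Gittins index [10], [12]. This index is a function on a continuum of probability vectors. *Can a finite list of vectors, prepared in advance, stand in for such a function?*

The main theorem of Krishnamurthy and Evans [1, Th. 2] gives such a list for an index defined by a two-argument value iteration. One induction identifies that iteration with the value iteration of a partially observed Markov decision process (POMDP). A second induction, due to Smallwood and Sondik [4], shows that the POMDP value function is piecewise linear. Later accounts treat the second step very concisely [5, Sec. 2.4.1], [6, Sec. IV], but the identification remains a separate task.

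We reverse the order of the argument. We write down the finite list first and observe that its lower envelope solves both recursions. The identification then needs no proof of its own.

The ingredients are classical. The list is the usual enumeration of POMDP cost vectors [4], [7], [8], and the use of positive homogeneity is emphasized in [6]. The same enumeration is known to work in linear state representations other than the posterior distribution [9]. Our contribution to the main theorem is the shorter argument.

### A. HMM and Information State

Indices are computed one target at a time, so we fix a target and omit its label. It has $n$ states, $M$ observation symbols, a transition matrix $A$, observation probabilities $b_{im}$, and a cost vector $R\in\mathbb R^n$. The discount factor is $\beta\in(0,1)$. We write $'$ for transpose, $\otimes$ for Kronecker product, $\mathbf 1$ for a vector of ones, and $e_i$ for a coordinate vector.

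Let $\mathcal X$ and $\Pi$ be the closed probability simplices in $\mathbb R^n$ and $\mathbb R^{n^2}$. Put
$$B(m)=\operatorname{diag}(b_{1m},\dots,b_{nm}),\qquad D_m=B(m)A'.$$
In information state $x\in\mathcal X$, the next symbol is $m$ with probability $\sigma_m(x)$, and the HMM filter then moves to $T_m(x)\in\mathcal X$, where
$$D_mx=\sigma_m(x)\,T_m(x),\qquad \sigma_m(x)=\mathbf 1'D_mx. \tag{1}$$
If $\sigma_m(x)=0$, the nonnegative vector $D_mx$ is zero. We then choose $T_m(x)\in\mathcal X$ arbitrarily, and (1) still holds.

### B. The Two Value Iterations

The first recursion is [1, eq. (13)]. Starting from $V_{-1}=0$, define for $x,z\in\mathcal X$ and $k\ge0$
$$
\begin{aligned}
V_k(x,z)=\min\Big[\,&R'x+\beta\sum_{m=1}^M\sigma_m(x)\,V_{k-1}\big(T_m(x),z\big),\\
&R'z+\beta\sum_{m=1}^M\sigma_m(z)\,V_{k-1}\big(x,T_m(z)\big)\Big].
\end{aligned}\tag{2}
$$
Thus $V_0(x,z)=\min[R'x,R'z]$, as in [1]. The function called the near-optimal Gittins index in [1] is
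$$\gamma_N(x)=V_N(x,x). \tag{3}$$

For the second recursion, set
$$r_1=R\otimes\mathbf 1,\quad r_2=\mathbf 1\otimes R,\quad K_{1m}=D_m\otimes I,\quad K_{2m}=I\otimes D_m.$$
In the notation of [1, eq. (15)], $r_j=\bar R_j$ and $K_{jm}=\bar B_j(m)\bar A_j'$. For $\pi\in\Pi$, factor as in (1):
$$K_{jm}\pi=\bar\sigma_{jm}(\pi)\,\bar T_{jm}(\pi),\qquad \bar\sigma_{jm}(\pi)=\mathbf 1'K_{jm}\pi,\qquad \bar T_{jm}(\pi)\in\Pi. \tag{4}$$
The POMDP recursion [1, eq. (16)] starts from $\bar V_{-1}=0$ and reads
$$\bar V_k(\pi)=\min_{j\in\{1,2\}}\Big[r_j'\pi+\beta\sum_{m=1}^M\bar\sigma_{jm}(\pi)\,\bar V_{k-1}\big(\bar T_{jm}(\pi)\big)\Big]. \tag{5}$$

### C. Relation to the Gittins Index

Recursion (2) was meant to express the restart characterization of the Gittins index [11]. A restart at $z$, however, would put $V_{k-1}(T_m(z),z)$ in the second line. As printed, (2) schedules two independent copies of the target.

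Krishnamurthy and Evans reported an error in their return-to-state formulation in [2]. A treatment based on retirement appears in [3]. The error does not affect the representation of the functions (2), (3), and (5), but it does affect the interpretation of $\gamma_N$. We treat the two matters separately.

### D. Summary of Main Results

All results concern the finite discounted model of Section I-A.

1) Section II proves the three statements of [1, Th. 2]. The proof uses only the definitions above and is independent of the later sections.
2) Section III approximates the true Gittins index by finite minima of quadratic forms, with an explicit uniform error bound.
3) Section IV gives a two-state example in which scheduling by $\gamma_N$ is suboptimal for every $N$.

## II. Finite-Dimensional Solution of the Value Iterations

### A. Solution Methodology

Define finite subsets of $\mathbb R^{n^2}$ by $\Lambda_{-1}=\{0\}$ and
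$$\Lambda_k=\Big\{r_j+\beta\sum_{m=1}^M K_{jm}'\lambda_m:\ j\in\{1,2\},\ \lambda_1,\dots,\lambda_M\in\Lambda_{k-1}\Big\}. \tag{6}$$
These sets depend only on the model parameters, so they can be computed off-line. We check that the minimum of the associated linear forms satisfies both (2) and (5).

### B. Finite-Dimensional Characterization

**Theorem 1** ([1, Th. 2]): For all $k,N\ge0$, the following statements hold.

1) $V_k(x,z)=\bar V_k(x\otimes z)$ for all $x,z\in\mathcal X$.
2) $\bar V_k$ is piecewise linear and concave on all of $\Pi$, with
$$\bar V_k(\pi)=\min_{\lambda\in\Lambda_k}\lambda'\pi.$$
3) For all $x\in\mathcal X$,
$$\gamma_N(x)=\min_{\lambda\in\Lambda_N}\lambda'(x\otimes x).$$

*Remark:* Statement 2 appears in [1] with the same formula but with the word "convex," which applies to the reward $-\bar V_k$. The cost itself need not be convex. For $R=(0,1)'$, the function $\bar V_0$ vanishes at $e_1\otimes e_2$ and $e_2\otimes e_1$ and equals $1/2$ at their midpoint.

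*Proof:* For $v\in\mathbb R^{n^2}$, let $h_k(v)=\min_{\lambda\in\Lambda_k}\lambda'v$. The vectors $\lambda_1,\dots,\lambda_M$ in (6) are chosen independently, so
$$h_k(v)=\min_{j\in\{1,2\}}\Big[r_j'v+\beta\sum_{m=1}^M h_{k-1}(K_{jm}v)\Big]. \tag{7}$$
A nonnegative scalar factor can be taken outside $h_{k-1}$, because $h_{k-1}$ is a minimum of linear forms.

Take $v=\pi$. By (4), identity (7) says that $h_k(\pi)$ satisfies (5).

Take $v=x\otimes z$. Then $r_1'v=R'x$ and $r_2'v=R'z$, while (1) gives
$$K_{1m}v=\sigma_m(x)\,\big(T_m(x)\otimes z\big),\qquad K_{2m}v=\sigma_m(z)\,\big(x\otimes T_m(z)\big).$$
Now (7) says that $h_k(x\otimes z)$ satisfies (2).

Each recursion determines its iterates from the initial value $0$, and $h_{-1}=0$. Hence
$$\bar V_k(\pi)=h_k(\pi),\qquad V_k(x,z)=h_k(x\otimes z).$$
This proves Statements 1 and 2, and $z=x$ gives Statement 3. ∎

### C. Discussion

*1) Comparison With Earlier Proofs:* The proof never compares $V_k$ with $\bar V_k$ directly. This removes the first induction of [1], with its base-case calculation and its matching of two normalized filters. It also removes the state-dependent minimizing vectors of [1, eqs. (20) and (21)]. Identity (7) is the step that the concise proofs [5], [6] already need for Statement 2 alone. Here the whole theorem costs one further substitution in it. The only induction left is the fact that a recursion determines its iterates.

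*2) Control Interpretation:* The representation theorem [1, Th. 1] is not needed, even if $\bar V_k$ is defined as an optimal cost rather than by (5). The $(l,i)$ entry of $K_{jm}$ is the probability that control $j$ moves the joint state from $i$ to $l$ and produces symbol $m$. A deterministic strategy with $k+1$ decisions consists of a first control $j$ and, for each $m$, a strategy with $k$ decisions. Thus (6) lists exactly the expected cost vectors of these strategies, indexed by initial state and discounted from the first decision. Randomization only averages these vectors, so $h_k(\pi)$ is the optimal cost.

*3) Computational Complexity:* By (6), $|\Lambda_k|\le2|\Lambda_{k-1}|^M$. These are the standard sets, to which the usual pruning methods apply [7]. We claim no improvement in running time.

## III. Finite-Dimensional Approximation of the True Gittins Index

### A. Stopping-Time Formulation

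Observe the target repeatedly from $x_0=x$. Let $y_1,y_2,\dots$ be the symbols, and let $x_k=T_{y_k}(x_{k-1})$. The Gittins index [10], written for costs, is
$$g(x)=\inf_{\tau}\frac{\mathbf E\sum_{0\le k<\tau}\beta^kR'x_k}{\mathbf E\sum_{0\le k<\tau}\beta^k}, \tag{8}$$
where $\tau\in\{1,2,\dots,\infty\}$ ranges over the stopping times of the observations. The restart and retirement formulations [11], [12] use the scale $g/(1-\beta)$. Let $g_N(x)$ be the infimum in (8) restricted to $\tau\le N+1$.

For a word $w=(m_1,\dots,m_k)$ of symbols, put $|w|=k$ and $D_w=D_{m_k}\cdots D_{m_1}$. For the empty word, $D_w=I$. Let $\mathcal G_N$ be the finite set of matrices
$$G_S=\sum_{w\in S}\beta^{|w|}D_w,$$
where $S$ ranges over the sets of words of length at most $N$ that contain the empty word and are closed under taking prefixes.

Finally, let $\rho=\max_iR(i)$ and $\Delta=\rho-\min_iR(i)$. For $G\in\mathcal G_N$ and real $t$, define
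$$\lambda_{G,t}=\rho\,(\mathbf 1\otimes\mathbf 1)-\big(G'(\rho\mathbf 1-R)\big)\otimes\big(2t\mathbf 1-t^2G'\mathbf 1\big). \tag{9}$$

### B. Ratio and Quadratic Representations

**Theorem 2:** For all integers $N\ge0$ and $L\ge1$ and all $x\in\mathcal X$, the following statements hold.

1) $\displaystyle g_N(x)=\min_{G\in\mathcal G_N}\frac{R'Gx}{\mathbf 1'Gx}$.
2) $0\le g_N(x)-g(x)\le\beta^{N+1}\Delta$.
3) The finite set $\Lambda^*_{N,L}=\{\lambda_{G,t}:G\in\mathcal G_N,\ t\in\{1/L,2/L,\dots,1\}\}$ satisfies
$$0\le\min_{\lambda\in\Lambda^*_{N,L}}\lambda'(x\otimes x)-g(x)\le\Delta\Big(\beta^{N+1}+\frac1{L^2(1-\beta)^2}\Big).$$

*Remark:* Statements 1 and 2 are known in substance and are proved here for completeness. A representation by ratios is obtained through value iteration in [3]. The index $g_N$ is classical (see [15]), and truncation bounds appear in [13] and [14, Th. 3]. Statement 3 recovers the form of approximation that [1] aimed for, with a different set of vectors. Its proof completes a square, a familiar device in fractional programming [16].

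*Proof:* By (1), the first $k$ symbols form the word $w$ with probability $\mathbf 1'D_wx$, and on this event $(\mathbf 1'D_wx)\,x_k=D_wx$. Given a stopping time $1\le\tau\le N+1$, let $S$ consist of the words $w$ on which $\tau>|w|$. This set is of the kind allowed above. Every allowed set arises in this way, by stopping when the observed word first leaves it. Summing over $S$ gives, for any $f\in\mathbb R^n$,
$$\mathbf E\sum_{0\le k<\tau}\beta^kf'x_k=f'G_Sx.$$
The choices $f=R$ and $f=\mathbf 1$ prove Statement 1. The latter also shows that
$$1\le\mathbf 1'Gx\le\frac1{1-\beta}\qquad\text{for all } G\in\mathcal G_N. \tag{10}$$

For Statement 2, the inequality $g\le g_N$ holds by definition. For any stopping time $\tau$, on every sample path,
$$\sum_{N<k<\tau}\beta^k\le\beta^{N+1}\sum_{0\le k<\tau}\beta^k.$$
Hence the times $k>N$ carry a fraction $\theta\le\beta^{N+1}$ of the denominator in (8). The cost at each such time is at least $\rho-\Delta\ge g_N(x)-\Delta$. The remaining times give the ratio for $\min(\tau,N+1)$, which is at least $g_N(x)$. The ratio for $\tau$ is therefore at least
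$$(1-\theta)g_N(x)+\theta\big(g_N(x)-\Delta\big)\ge g_N(x)-\beta^{N+1}\Delta.$$

For Statement 3, fix $G$ and put $a=(\rho\mathbf 1-R)'Gx$ and $b=\mathbf 1'Gx$. Since $Gx$ is nonnegative, $0\le a/b\le\Delta$. By (9),
$$\lambda_{G,t}'(x\otimes x)=\rho-a(2t-t^2b)=\frac{R'Gx}{\mathbf 1'Gx}+\frac ab\,(1-tb)^2.$$
The last term is always nonnegative. By (10), some grid point $t$ lies within $1/L$ of $1/b$. For this $t$, the last term is at most $\Delta b^2/L^2\le\Delta/(L^2(1-\beta)^2)$. Minimizing over $G$ and $t$ and applying Statements 1 and 2 completes the proof. ∎

## IV. Numerical Example

This example shows why the two theorems must be kept apart.

*Parameters:* Let $\beta=1/2$. Target 1 has two states, $A=I$, noiseless observations, $R=(0,1)'$, and prior $x=(1/2,1/2)'$. Target 2 has one state, with cost $0.35$ per look.

*Results:* For target 1, recursion (2) gives in turn
$$V_k(e_1,\cdot)=V_k(\cdot,e_1)=0,\qquad V_k(e_2,e_2)=2-2^{-k},\qquad V_k(e_2,x)=V_k(x,e_2)=1-2^{-k-1}.$$
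Hence
$$\gamma_N(x)=\tfrac12+\tfrac14V_{N-1}(e_2,x)=0.75-0.25\cdot2^{-N}.$$
For target 2, $\gamma_N=0.7-0.35\cdot2^{-N}$, which is smaller for every $N$. Scheduling by $\gamma_N$ therefore selects target 2 forever, at total cost $0.7$.

A better policy looks at target 1 once, stays with it if state 1 is seen, and otherwise switches permanently to target 2. Its cost is $\frac12+\frac12\beta(0.7)=0.675$.

*Discussion:* For target 1, the ratio in (8) equals $(\frac12+p_2)/(1+p_1+p_2)$, where $p_i\in[0,\frac12]$ is the expected discounted number of looks made in state $i$ after time $0$. The minimum is attained at $p_1=\frac12$, $p_2=0$, so $g(x)=1/3$. This is below $0.35$, so the true index selects target 1. On the restart scale the true index is $2/3$, whereas $\gamma_N(x)\to3/4$.

## V. Conclusion

For a discounted HMM with finitely many states and symbols, all three statements of the Krishnamurthy–Evans theorem follow from identity (7), evaluated at $\pi$ and at $x\otimes z$. The index in that theorem need not converge to the Gittins index. The true index can nevertheless be approximated uniformly in the same quadratic form, using the vectors (9). Both constructions enumerate decision trees, and we have not addressed how small the lists can be made.
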